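# Parallelizing Randomized Convex Optimization with a Single Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main result of Kamp, Boley, and Gärtner: Radon parallelization is consistent, runs in polylogarithmic time on polynomially many processors, and has asymptotic speedup $\Theta(c^{\kappa/\log_2(d+2)})$. Here $c$ is the number of processors, $d$ the dimension, and $\kappa$ the runtime exponent of the serial algorithm. The proof consists of one union bound and one two-sided estimate. It removes a side condition and determines the limiting speedup exactly. It also corrects a constant in the published confidence bound, which we show to be false as stated. A variant without Radon points attains speedup $\Theta(c^\kappa)$ in every fixed dimension.

## 1 Introduction

We study the minimization of a quasi-convex function $f$ over a convex set $\mathcal W\subseteq\mathbb R^d$ when the values of $f$ are inaccessible. Let $w^*$ be a minimizer. Given $\epsilon>0$, call $w\in\mathcal W$ *good* if $f(w)\le f(w^*)+\epsilon$ and *bad* otherwise. All we use about $f$ is that the good points form a convex set.

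A randomized algorithm $\mathcal A$ with parameter $N$ and runtime $T_{\mathcal A}(N)$ is *consistent* if, for all $\epsilon>0$ and $\Delta\in(0,1)$, every sufficiently large $N$ satisfies

$$P\big(\mathcal A(N)\text{ is bad}\big)<\Delta\ . \tag{1}$$

Kamp, Boley, and Gärtner [5] parallelize any such algorithm by merging short independent runs with the iterated Radon points of Clarkson et al. [1].

**Definition 1** (Radon [10])**.** *A Radon point of $x_1,\dots,x_r\in\mathbb R^d$ is a point in the convex hulls of both $\{x_i:i\in A\}$ and $\{x_i:i\in B\}$, for some partition $A,B$ of the indices.*

For $r=d+2$ such a point exists. The $d+1$ equations $\sum_i\lambda_i=0$ and $\sum_i\lambda_ix_i=0$ have a nonzero solution, which we scale so that its positive entries sum to one. Then

$$\sum_{\lambda_i>0}\lambda_ix_i=\sum_{\lambda_i\le0}|\lambda_i|\,x_i \tag{2}$$

is a Radon point. As in [5], we charge time $r^3$ for this computation. Throughout, all maps are measurable and

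$$r=d+2,\qquad b=\binom r2,\qquad h=\lfloor\log_r c\rfloor,\qquad m=2^h,\qquad L=\log_2\frac1\Delta\ .$$

> **Algorithm 1:** *Radon parallelization* $\mathcal R$ [5]
>
> **input:** algorithm $\mathcal A$, parameter $N$, processor count $c$
>
> 1. Form a list of $c$ independent runs of $\mathcal A(n)$, where $n=\lfloor N/c\rfloor$.
> 2. Repeat $h$ times: cut the list into groups of $r$, discard any remainder, and replace each group by a Radon point, all in parallel.
> 3. Return a random element of the list.

The main result of [5] makes three assertions about $\mathcal R$: consistency, polylogarithmic runtime on $\mathcal O(N)$ processors, and asymptotic speedup $\Theta(c^{\kappa/\log_2r})$. We prove the first two in Cor. 3 and the third in Cor. 5, for the same algorithm and cost model. Sections 4 and 5 are complements that the proof does not use.

The original proof imports a one-level probability inequality from [8], iterates it, and estimates the speedup under a side condition on the runtime. The follow-up [6] likewise passes through the distribution of each level, and analyses of related centerpoint algorithms track probabilities from step to step [1, 3, 4]. Our approach is to describe deterministically which runs must fail for the output to fail. No distribution of a Radon point enters the argument, and there is no recurrence to solve.

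The underlying geometry is known. Clarkson et al. [1] use the fact that a halfspace containing a Radon point contains two of its inputs, and their recurrence for halfspaces leads to the same expression as our Prop. 2. Miller and Sheehy [7] use Radon points to double depth deterministically. Counting witness trees is a standard device, for instance in load balancing [11].

One constant has to change. Both [5] and [6, Thm. 3] bound the failure probability by $(r\delta)^m$, where $\delta$ is that of a single run. Section 4 refutes this bound. We replace $r$ by $b$ in it, which is best possible and leaves all three assertions intact.

## 2 Consistency and Runtime

We begin with the only probabilistic step of the proof.

**Proposition 2.** *If each run is bad with probability at most $\delta$, then the output of $\mathcal R$ is bad with probability at most $b^{m-1}\delta^m$.*

*Proof.* Fix the position returned in line 3. It is the root of a complete $r$-ary tree of height $h$ whose leaves are distinct runs. Since the good points form a convex set, a bad Radon point has a bad child in $A$ and another in $B$. So if the root is bad, we can select two bad children, then two bad children of each, and so on down to $m$ bad runs.

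A selection consists of $1+2+\dots+m/2=m-1$ choices of a pair, so there are $b^{m-1}$ possible selections. For each of them, all $m$ runs are bad with probability at most $\delta^m$. The union bound gives the claim. □

The runtime of $\mathcal R$ is $T_{\mathcal A}(n)+r^3h$, so the first two assertions only require choosing parameters. Asymptotic statements are for fixed $d$ and $\epsilon$.

**Corollary 3.** *Let $\mathcal A$ be consistent.*

1. *For every $c$, the scheme $\mathcal R$ is consistent.*
2. *If $T_{\mathcal A}(N)\in\mathcal O(N^k)$ with $k\ge1$, then on $c=\lfloor N/\log_2N\rfloor$ processors $\mathcal R$ has runtime $\mathcal O((\log_2N)^k)$, and its failure probability tends to zero as $N\to\infty$.*
3. *For $L\ge2$, the scheme attains guarantee (1) in time $\mathcal O(\log L)$ on at most $rL^{\log_2r}$ processors.*

*Proof.* For fixed $c$, letting $N\to\infty$ sends $\delta$ to zero in Prop. 2, which proves the first claim.

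Choose $n_0$ so that $\delta\le1/(2b)$ for all $n\ge n_0$. For such $n$, the output is bad with probability less than $2^{-m}$. In the second claim, $n\in\Theta(\log N)$, $h\le\log_2N$, and $m\to\infty$. For the third, take $n=n_0$ and $c=r^{\lceil\log_2L\rceil}$, so that $m\ge L$. □

The second claim contains Prop. 2 of [5]. The third adds that a prescribed guarantee is retained. If, as in [5], the serial algorithm needs the parameter $N_{\mathcal A}(\Delta)=(\alpha+\beta L)^k$ with $\alpha,\beta>0$ and $k\ge1$, then $L\in\mathcal O(N_{\mathcal A}(\Delta))$. Hence $\mathcal R$ matches its guarantee in logarithmic time on polynomially many processors.

## 3 Speedup for Polynomial-Time Algorithms

Following [5], we now ignore the rounding of parameters and assume that $\mathcal A$ reaches any failure probability $\delta$ in time $(\gamma+\rho\log_2 1/\delta)^\kappa$, where $\gamma\ge0$, $\rho>0$, and $\kappa\ge1$. By Prop. 2, $\mathcal R$ satisfies (1) when its runs use $\delta=\Delta^{1/m}/b$, that is,

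$$\log_2\frac1\delta=\frac Lm+\log_2b\ . \tag{3}$$

In particular, the total parameter $c\,(\alpha+\beta(L/m+\log_2b))^k$ suffices, which is the corrected form of Prop. 3 of [5]. The *speedup* $\sigma(\Delta)$ is the serial time $(\gamma+\rho L)^\kappa$ divided by the runtime $T_{\mathcal R}$ of $\mathcal R$ under (3).

**Proposition 4.** *For all $c\ge1$ and $\Delta\in(0,1)$,*

$$\frac1m\ \le\ \sigma(\Delta)^{-1/\kappa}\ \le\ \frac1m+\frac{\gamma+\rho\log_2b+r^3h}{\rho L}\ .$$

*Proof.* Put $t=\gamma+\rho L/m+\rho\log_2b$, so that $T_{\mathcal R}=t^\kappa+r^3h$. Since $x\mapsto x^{1/\kappa}$ is subadditive and $r^3h$ is a nonnegative integer,

$$t\le T_{\mathcal R}^{1/\kappa}\le t+r^3h\ .$$

Divide by $\gamma+\rho L$, which lies between $\rho L$ and $mt$. □

The two bounds meet as the confidence grows.

**Corollary 5.** *The asymptotic speedup is $\lim_{\Delta\to0}\sigma(\Delta)=m^\kappa\in\Theta(c^{\kappa/\log_2r})$.*

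*Proof.* Let $L\to\infty$ in Prop. 4 and note that $\frac12c^{1/\log_2r}<m\le c^{1/\log_2r}$. □

This completes the proof of the main result.

The proof of Prop. 4 works for any $b\ge1$ in (3), so it also covers the ratio studied in [5], where $b$ is replaced by $r$. Under the side condition $\rho\ge1/\log_2r$ imposed there, our upper bound is at most

$$\frac1m+\frac1L\left((\gamma+1)\log_2r+\frac{r^3h}\rho\right).$$

This implies Prop. 4 of [5], whose first term is $(\gamma+1)/m$. The factor $(\gamma+1)^{-\kappa}$ in the limit stated in [5] comes from that estimate and is absent from the true limit.

## 4 Sharpness of the Confidence Bound

We now show that the constant $b$ is forced. Suppose the coefficients in (2) depend only on the differences $x_i-x_1$, as they do when Gaussian elimination is applied to these differences.

**Proposition 6.** *For $d\ge2$ and $\delta\in(0,1)$, there are a linear $f$ and a distribution of runs for which the failure probabilities $p_h$ at height $h$ satisfy*

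$$p_0=\delta,\qquad p_{h+1}=1-(1-p_h)^r-rp_h(1-p_h)^{r-1}\ .$$

*Proof.* Let $\mathcal W=[0,1]^{d-1}\times[0,2\epsilon]$ and $f(u,y)=y$. A run draws $u$ uniformly. Independently, it sets $y=2\epsilon$ with probability $\delta$ and $y=\epsilon$ otherwise. Every node of the tree then has $y\ge\epsilon$ and is bad exactly if $y>\epsilon$.

Condition on the $y$-values of all runs. If the runs below a node have $u$-parts $u_1,\dots,u_s$, then the node has $u$-part $u_1+\phi(u_2-u_1,\dots,u_s-u_1)$ for some function $\phi$. This has a density, because $u_1$ has a conditional density given the differences. Siblings are independent, so almost surely any $d$ of them have affinely independent $u$-parts in $\mathbb R^{d-1}$. Thus at least $d+1$ of the $d+2$ coefficients $\lambda_i$ are nonzero.

By (2), the Radon point is the convex combination $\frac12\sum_i|\lambda_i|x_i$. If two children are bad, one of them has positive weight, and the node is bad. The converse was shown in Prop. 2. Hence, almost surely, a node is bad exactly if at least two of its children are. Without the conditioning, the children are independent and identically distributed, which gives the recurrence. □

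As $\delta\to0$ with $h$ fixed, the recurrence gives $p_h=(1+o(1))\,b^{m-1}\delta^m$, so Prop. 2 is asymptotically exact. Since $b>r$, the bound $(r\delta)^m$ fails in every dimension $d\ge2$. For example, $d=10$ and $\delta=1/24$ give

$$p_1\approx0.087,\qquad p_2\approx0.280,\qquad p_3\approx0.890,$$

whereas $(r\delta)^8=1/256$.

Moreover, $p_h\ge\delta^m$, so guarantee (1) requires $\log_2 1/\delta\ge L/m$ on this example. No setting of the parameters can therefore guarantee a speedup above $m^\kappa$. In particular, the $\log_2d$ in the abstract and Cor. 5 of [5] must be read as $\log_2(d+2)$, as in the proof given there.

## 5 Parallelization without Radon Points

If the scheme may be changed, a single union bound gives more, and even Radon's theorem becomes unnecessary. We aggregate by the successive medians of Mulzer and Werner [9], whose construction we include in full.

**Proposition 7.** *Let $c\ge2^d$, $m'=\lfloor c/2^d\rfloor$, and $b'=e2^d$. Then $c$ independent runs, each bad with probability at most $\delta>0$, can be merged on $c$ processors in time $\mathcal O(d^2+d\log c)$ into a point that is bad with probability less than $(b'\delta)^{m'}$.*

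*Proof.* Keep $2^dm'$ runs. For $j=1,\dots,d$, sort the current points by coordinate $j$, let $z_j$ be a median of that coordinate, and pair the lower half with the upper half. Replace each pair by a point on its segment whose $j$-th coordinate is $z_j$. Earlier coordinates do not change, since both endpoints agree on them.

We end with $m'$ copies of $z=(z_1,\dots,z_d)$, which are convex combinations of disjoint groups of runs. If $z$ is bad, each group contains a bad run. At least $m'$ runs are bad with probability at most $\binom{2^dm'}{m'}\delta^{m'}<(b'\delta)^{m'}$. The time bound holds because a PRAM with $c$ processors sorts $c$ keys in time $\mathcal O(\log c)$ [2]. □

The proof of Prop. 4 applies with $m'$, $b'$, and the new aggregation time. It gives the asymptotic speedup $\lfloor c/2^d\rfloor^\kappa$, which is at least of order $c^{\kappa/\log_2d}$ for every fixed $d\ge2$. Furthermore, the choice $\delta=1/(2b')$ and $m'=\lceil L\rceil$ retains the serial guarantee in logarithmic time on only $\mathcal O(L)\subseteq\mathcal O(N_{\mathcal A}(\Delta))$ processors. The price is the factor $2^d$, which Radon parallelization avoids.

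## 6 Conclusion

Consistency, polylogarithmic runtime, and the speedup of Radon parallelization all follow from one observation: a bad output requires a binary subtree with $2^h$ bad runs. Counting these subtrees also gives the sharp confidence bound.

The runtime bounds here, like those proved in [5], are in terms of $N$ for fixed $d$ and $\epsilon$. They do not establish the inclusion between complexity classes suggested after Prop. 2 of [5], which concerns input length, and we do not claim it. It would be interesting to find an equally short proof of a speedup linear in $c$ that loses only a polynomial factor in $d$.
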